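\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{dsfont}
\usepackage{enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\II}{\mathds{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\step}[1]{\bigskip\begin{center}\textsc{Step #1}\end{center}\medskip}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The size of extension domains]{The size of extension domains for multivariate sub-quasi-copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sub-quasi-copula on a product of closed sets is known to extend to a quasi-copula. We ask how far the product can be thinned out. Call a finite subset of $[0,1]^n$ an extension domain if every function on it that lies between the Fr\'echet--Hoeffding bounds, and is increasing and 1-Lipschitz in each argument, extends to a quasi-copula. For fixed $n$, any $N$ points lie in an extension domain of size $O(N\log^{n-1}N)$. Our main result is that for every fixed $n\ge3$ some sets of $N$ points require size $\Omega(N(\log N/\log\log N)^{n-1})$, so the exponent $n-1$ cannot be lowered. For $n=3$ we obtain the exact order $N\log^2N$. The same bounds hold for arborally satisfied supersets in $n$ dimensions.
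\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A copula records how the components of a random vector depend on each other. When it is known only in part, the natural bounds for it are quasi-copulas, a notion due to Alsina, Nelsen and Schweizer \cite{AlNeSc}. These are the functions on $\II^n$, $\II=[0,1]$, that satisfy the boundary conditions of a copula and are increasing and 1-Lipschitz in each argument (cf.\ \cite{GeQuRoSe} and the survey \cite{ArMeDe}). The last two requirements compare only points on a line parallel to an axis, and they make sense on any subset of $\II^n$. On some subsets they guarantee that a quasi-copula extension exists. For products of closed sets this was shown by Quesada-Molina and Sempi \cite{QuSe} when $n=2$, and by Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite[Theorem~7]{KoKoMoOm} for all $n$. The latter authors prove a similar statement for the boundary of a rectangle \cite[Proposition~5]{KoKoMoOm}, which is not a product.

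Products are large. If $N$ points of the open cube have distinct coordinates, then the smallest domain containing them to which \cite[Theorem~7]{KoKoMoOm} applies has $(N+2)^n$ elements. Let $s_n(N)$ be the least integer such that any $N$ points lie in a set of at most $s_n(N)$ elements, product or not, on which the extension theorem is still true. We show that for fixed $n\ge3$ and all large $N$
\begin{equation}\label{eq:main}
 c_nN\Big(\frac{\log N}{\log\log N}\Big)^{n-1}\le s_n(N)\le N\lceil\log_2(N+1)\rceil^{n-1},
\end{equation}
with $c_n>0$, and that $s_3(N)$ is of exact order $N\log^2N$. The question concerns the coordinatewise conditions used in \cite{KoKoMoOm}. If one imposes an inequality on every pair of points instead, no new points are needed, by the argument of McShane \cite{McSh} (cf.\ also the bounds in \cite{Tank,LuPa}).

Up to a boundary effect, the sets in question turn out to be those in which any two points are joined by a monotone path with steps parallel to the axes. In the plane these are the \emph{arborally satisfied} sets of Demaine et al.\ \cite{DeHaIaKaPa}, and the order $N\log N$ follows from their work and that of Wilber \cite{Wilb} on binary search trees. The upper bound in \eqref{eq:main} comes from a standard construction, familiar from Manhattan networks \cite{GuKlKnSm} and transitive-closure spanners \cite[Theorem~2.2]{BeBhGrRaWoYa}. Our contribution is the lower bounds. The closest earlier results that we know in higher dimensions concern networks in which only the original points have to be joined. Berman et al.\ \cite[Theorem~1.3]{BeBhGrRaWoYa} obtain $\Omega(N\log^{\lceil(n-1)/k\rceil}N)$ for paths of at most $k$ edges, $k\ge3$. Chazelle \cite{Chaz2} obtains $\Omega(N(\log N/\log\log N)^{d-1})$ for off-line range searching with boxes in $\mathbb{R}^d$. Since a box takes $2d$ coordinates, this corresponds to an exponent of about $n/2$ in dimension $n$.

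We use the fact that the added points must be joined to each other as well. It implies that certain planar sections of the domain have only linearly many pairs of points spanning an empty rectangle. Together with a count of alternations in the manner of \cite{Wilb}, this settles the trivariate case (Section~\ref{sec:three}). In general it shows that the sections have short descriptions, so that none of them can be fitted closely to a random set of points. This gives our main result (Section~\ref{sec:all}). Testing a structure against boxes of one volume and many shapes is an idea taken from \cite{Chaz1,Chaz2}, and short descriptions were used for search trees by Blum, Chawla and Kalai \cite{BlChKa}.

\section{Staircases and the trivariate case}\label{sec:three}

Throughout, $n\ge2$ is fixed, $[n]=\{1,\ldots,n\}$, and ``increasing'' is meant in the weak sense. Write
\[
 W(\bx)=\max\Big\{0,\sum_i x_i-n+1\Big\},\qquad M(\bx)=\min_i x_i
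\]
for the Fr\'echet--Hoeffding bounds, and put $\rho(\bx,\by)=\sum_i\max\{x_i-y_i,0\}$. The function $\rho$ satisfies the triangle inequality. Two points are \emph{aligned} if they differ in at most one coordinate. A function $Q$ on a set $\DD\subseteq\II^n$ is a \emph{sub-quasi-copula} if
\begin{enumerate}[(i)]
 \item $W\le Q\le M$ on $\DD$;
 \item $Q(\bx)-Q(\by)\le\rho(\bx,\by)$ for all aligned $\bx,\by\in\DD$.
\end{enumerate}
Condition (ii) says that $Q$ is increasing and 1-Lipschitz in each argument. If $\DD$ is a product of sets containing $0$ and $1$, then, given (ii), Condition (i) says that $Q$ is grounded with neutral element $1$. So in that case we recover the definition in \cite{KoKoMoOm}. For $\DD=\II^n$ we get the quasi-copulas. They include $W$ and $M$, and they satisfy the inequality in (ii) for all pairs of points.

A finite set $\DD\subseteq\II^n$ is an \emph{extension domain} if every sub-quasi-copula on $\DD$ extends to a quasi-copula. Let $s(P)$ be the least size of an extension domain containing a finite set $P\subseteq\II^n$. Thus $s_n(N)=\max\{s(P):|P|\le N\}$.

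Let $R(\bx,\by)$ be the smallest closed box containing $\bx$ and $\by$. A \emph{staircase} in $\DD$ is a finite sequence of points of $\DD$ in which consecutive points are aligned and each coordinate is monotone. A staircase from $\bx$ to $\by$ stays in $R(\bx,\by)$. A finite subset of $\mathbb{R}^n$ is \emph{linked} if any two of its points are joined by a staircase in it. Equivalently, it is arborally satisfied: the box spanned by two of its points that are not aligned always contains a third. A linked set remains linked if we intersect it with a product of intervals, delete some coordinates, or apply an increasing function to each coordinate. Finally, put
\[
 K=\Big[\frac12-\frac1{4n},\frac12\Big)^n .
\]

\begin{proposition}\label{pr:char}
A finite set $\DD\subseteq\II^n$ is an extension domain if and only if all $\bx,\by\in\DD$ with $\rho(\bx,\by)<M(\bx)-W(\by)$ are joined by a staircase in $\DD$. In particular,
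\begin{enumerate}[(a)]
 \item every linked subset of $\II^n$ is an extension domain;
 \item if $\DD$ is an extension domain, then $\DD\cap K$ is linked.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that the condition holds, and let $Q$ be a sub-quasi-copula on $\DD\ne\emptyset$. Then $Q(\bx)-Q(\by)\le\rho(\bx,\by)$ for all $\bx,\by\in\DD$, either by (i) or by adding (ii) along a staircase. Hence
\[
 f(\bx)=\min_{\by\in\DD}\big(Q(\by)+\rho(\bx,\by)\big),\qquad\bx\in\II^n,
\]
agrees with $Q$ on $\DD$. It satisfies (ii) by the triangle inequality, and $f\ge W$ because $W(\by)+\rho(\bx,\by)\ge W(\bx)$. So $\min\{M,f\}$ is a quasi-copula extending $Q$.

Conversely, let $\DD$ be an extension domain and fix $\by\in\DD$. For $\bx\in\DD$ let $g(\bx)$ be the minimum of $\sum_t\rho(\bx^{t-1},\bx^t)$ over the sequences $\bx=\bx^0,\ldots,\bx^k=\by$ in $\DD$ whose consecutive points are aligned, with $g(\bx)=\infty$ if there is none. Each such sum equals
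\[
 \frac12\sum_t\|\bx^{t-1}-\bx^t\|_1+\frac12\sum_i(x_i-y_i).
\]
Therefore $g(\bx)\ge\rho(\bx,\by)$, with equality only if a staircase joins $\bx$ to $\by$. The function $Q=\min\{M,W(\by)+g\}$ is a sub-quasi-copula on $\DD$ with $Q(\by)=W(\by)$. Since it extends, $Q(\bx)\le W(\by)+\rho(\bx,\by)$. If the right hand side is less than $M(\bx)$, this forces $g(\bx)=\rho(\bx,\by)$.

Assertion \emph{(a)} is now clear. For \emph{(b)}, points $\bx,\by\in K$ satisfy $\rho(\bx,\by)\le\frac14$, $M(\bx)\ge\frac38$ and $W(\by)=0$.
\end{proof}

\begin{proposition}\label{pr:upper}
Every set $P\subseteq\II^n$ of $N$ points lies in a linked subset of $\II^n$ with at most $N\lceil\log_2(N+1)\rceil^{n-1}$ elements.
\end{proposition}

\begin{proof}
For each $i<n$ arrange the $i$-th coordinates of the points of $P$ in a binary search tree with at most $\lceil\log_2(N+1)\rceil$ levels. Let $U_i(x)$ consist of the node $x$ and its ancestors, and put
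\[
 \DD=\bigcup_{\bp\in P}U_1(p_1)\times\cdots\times U_{n-1}(p_{n-1})\times\{p_n\}.
\]
For $\bx,\by\in\DD$ and $i<n$, the lowest common ancestor $z_i$ of $x_i$ and $y_i$ lies between them. Change the $x_i$ to $z_i$ one at a time, then $x_n$ to $y_n$, and then the $z_i$ to $y_i$ one at a time. This is a staircase in $\DD$.
\end{proof}

Our asymptotic results do not change if (i) is replaced by the weaker requirement that $Q$ be grounded with neutral element $1$. That change only makes extension domains rarer, so lower bounds survive. For the upper bound, add the $2^n$ vertices of $\II^n$ to $P$. On a linked set containing them, (i) follows from (ii) and the values at the vertices.

The lower bounds will be proved on a grid. From now on $n\ge3$, $m=2^L$ for an integer $L\ge2$, and $G=\{0,\ldots,m-1\}$. Given a half-open box $K'\subseteq K$, divide each of its sides into $m$ equal half-open parts and number them in order. This defines a map $\varphi\colon K'\to G^n$. By Proposition~\ref{pr:char}\emph{(b)}, for every extension domain $\DD\supseteq P$,
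\begin{equation}\label{eq:grid}
 \varphi(\DD\cap K')\text{ is a linked set containing }\varphi(P\cap K').
\end{equation}

A \emph{dyadic interval} is a subset of $G$ of the form $\{k2^h,\ldots,(k+1)2^h-1\}$. If such an interval $I$ has at least two elements, its lower and upper halves are denoted by $I^-$ and $I^+$. A \emph{frame} is a pair $(\bs,I)$, where $\bs=(s_3,\ldots,s_{n-1})\in G^{n-3}$ and $I$ is a dyadic interval with $|I|\ge2$. (For $n=3$ the tuple $\bs$ is empty.) There are fewer than $m^{n-2}$ frames. For $\DD\subseteq G^n$ and a frame, put
\begin{align*}
 A&=\{\bu\in G^2:(\bu,\bs,z)\in\DD\text{ for some }z\in I^-\},\\
 B&=\{\bu\in G^2:(\bu,\bs,z)\in\DD\text{ for some }z\in I^+\},
\end{align*}
and call $C(\bs,I)=A\cap B$ the \emph{crossing set} of the frame.

One would like to use induction on the dimension, but crossing sets of a linked set need not be linked. For instance, removing $(0,0,0)$ and $(1,1,1)$ from $\{0,1\}^3$ leaves a linked set with crossing set $\{(1,0),(0,1)\}$. The next lemma provides a substitute. Two distinct points $\bp,\bq$ of a planar set $C$ form an \emph{empty pair} of $C$ if $R(\bp,\bq)\cap C=\{\bp,\bq\}$. Empty pairs are counted as unordered pairs.

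\begin{lemma}\label{le:cross}
Let $\DD\subseteq G^n$ be linked.
\begin{enumerate}[(a)]
 \item The sum of $|C(\bs,I)|$ over all frames is at most $|\DD|$.
 \item In any frame, $R(\bu,\bv)$ meets $C(\bs,I)$ whenever $\bu\in A$ and $\bv\in B$.
 \item Every crossing set $C$ has at most $6|C|$ empty pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} A subset of $G$ with $k\ge1$ elements meets both halves of exactly $k-1$ dyadic intervals. Apply this on each line parallel to the $n$-th axis.

\emph{(b)} Choose $(\bu,\bs,z),(\bv,\bs,z')\in\DD$ with $z\in I^-$, $z'\in I^+$. Along a staircase between them the middle coordinates stay equal to $\bs$, and some step takes the last coordinate from $I^-$ to $I^+$. The first two coordinates at this step give the required point.

\emph{(c)} The sets $A$ and $B$ are linked, being projections of intersections of $\DD$ with boxes. Call an empty pair $\bp,\bq$ of $C$ \emph{rising} if $p_1<q_1$ and $p_2<q_2$. Fix a rising pair, and let $A'$ and $B'$ be the parts of $A$ and $B$ in $R(\bp,\bq)\setminus\{\bp,\bq\}$. Both are nonempty, since $A$ and $B$ contain staircases from $\bp$ to $\bq$. Let $\Gamma$ be the union of the bottom and right sides of $R(\bp,\bq)$, and $\Gamma'$ the union of its left and top sides, both without $\bp$ and $\bq$. Then $\Gamma\cap\Gamma'=\emptyset$.

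Take $\bu\in A'$ and $\bv\in B'$. By \emph{(b)} the box $R(\bu,\bv)$ contains $\bp$ or $\bq$. In the first case one of $\bu,\bv$ is on the bottom side and the other on the left side. In the second case one is on the right side and the other on the top side. Since $\bu$ and $\bv$ were arbitrary, one of the sets $A',B'$ is contained in $\Gamma$ and the other in $\Gamma'$. This has two consequences.
\begin{enumerate}[(1)]
 \item The corners $(q_1,p_2)$ and $(p_1,q_2)$ belong to $A\cup B$. Indeed, a staircase from $\bp$ to $\bq$ through $\Gamma$ visits the first, and one through $\Gamma'$ visits the second.
 \item The set $A\cup B$ does not meet the relative interiors of both the bottom and the top side. Two such points would lie one in $A'$ and one in $B'$, and their box would contain neither $\bp$ nor $\bq$.
\end{enumerate}

The upper ends of the rising pairs with a given lower end have distinct first coordinates, since the pairs are empty. The same is true with the two ends interchanged. Suppose that, besides $\bp,\bq$, there are rising pairs $\bp,\bq'$ with $q_1'<q_1$ and $\bp',\bq$ with $p_1'>p_1$. By (1) applied to these pairs, $A\cup B$ contains $(q_1',p_2)$ and $(p_1',q_2)$. This contradicts (2) for $\bp,\bq$. So every rising pair either has the least $q_1$ for its lower end or has the greatest $p_1$ for its upper end. Hence there are at most $2|C|$ rising pairs.

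By reflection there are at most $2|C|$ empty pairs with $p_1<q_1$ and $p_2>q_2$. The remaining empty pairs consist of neighbours in a row or a column of $C$, and there are at most $2|C|$ of them.
\end{proof}

We say that two points of $G^2$ \emph{split at} a dyadic interval $J$ if their first coordinates lie in different halves of $J$. A pair splits at no more than one interval.

\begin{lemma}\label{le:split}
If $\bp,\bq\in C\subseteq G^2$ split at $J$, then $R(\bp,\bq)$ contains an empty pair of $C$ that splits at $J$.
\end{lemma}

\begin{proof}
Among the pairs in $C\cap R(\bp,\bq)$ that split at $J$, choose one at the least $\ell_1$-distance. A third point of $C$ in its box would form a closer such pair with one of its ends.
\end{proof}

We can now settle the trivariate case. The point set in the proof is the classical binary net of Sobol' \cite{Sobo}.

\begin{proposition}\label{pr:three}
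For $N=2^L$ with $L\ge2$ we have $s_3(N)\ge\frac{N}{24}\binom L2$.
\end{proposition}

\begin{proof}
To each of the $N$ polynomials $f\in\mathbb{F}_2[t]$ of degree less than $L$ assign a point of $G^3$, by giving the binary digits of its coordinates from the most significant one down. For the first coordinate take the coefficients of $1,t,\ldots,t^{L-1}$ in $f(t)$. For the second take the same coefficients of $f(t+1)$. For the third take the coefficients of $t^{L-1},\ldots,t,1$ in $f(t)$.

Let $j_1,j_2,j_3\ge0$ have sum $L$. If the leading $j_i$ digits of the $i$-th coordinate vanish for all $i$, then $f$ is divisible by $t^{j_1}(t+1)^{j_2}$ and has degree less than $j_1+j_2$, so $f=0$. By linearity, every product of dyadic intervals of lengths $2^{L-j_1},2^{L-j_2},2^{L-j_3}$ contains exactly one of our points.

Choose a preimage of each point under $\varphi\colon K\to G^3$. By \eqref{eq:grid} it suffices to bound the size of a linked set $\DD\subseteq G^3$ containing the $N$ points. Consider the products $J\times J'\times I$ of dyadic intervals of lengths $2^{L-j_1},2^{L-j_2},2^{L-j_3}$, where now $j_1+j_2+j_3=L-2$. There are $\binom L2N/4$ of them. For each one, all four boxes $J^\pm\times J'\times I^\pm$ meet $\DD$. By Lemma~\ref{le:cross}\emph{(b)}, the crossing set $C(I)$ meets both $J^-\times J'$ and $J^+\times J'$. By Lemma~\ref{le:split}, it has an empty pair in $J\times J'$ that splits at $J$. The interval $I$ and this pair determine $J$, then the length of $J'$, and then $J'$. So Lemma~\ref{le:cross}\emph{(c)} and \emph{(a)} give
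\[
 \binom L2\frac N4\le\sum_I6|C(I)|\le6|\DD|.\qedhere
\]
\end{proof}

\section{Bounding the size in every dimension}\label{sec:all}

The proof of Proposition~\ref{pr:three} uses only three coordinates. To make all of them count, we choose $T$ points of the grid at random and consider staircases that approach each of them through boxes of many shapes. Each staircase has a step that brings it much closer to its target. We will show that, on average, a step can do this for only a bounded number of targets and shapes. The proof has three steps.

\step{I}

We first count the possible crossing sets. The encoding is the wavelet tree of \cite{GrGuVi}, whose changes of sign are the alternations of \cite{Wilb}.

\begin{lemma}\label{le:count}
For $t\ge1$, at most $(2L)^{18(t+m)}$ sets $C\subseteq G^2$ have $t$ elements and at most $6t$ empty pairs.
\end{lemma}

\begin{proof}
List the points of $C$ by increasing second coordinate, and within a row by increasing first coordinate. There are at most $\binom{t+m-1}{t}\le2^{t+m-1}$ possible sequences of second coordinates.

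For each dyadic interval $J$ with $|J|\ge2$, go through the points of $C$ in the strip $J\times G$ in this order. Write $-$ or $+$ according as the first coordinate is in $J^-$ or $J^+$, and call the resulting word $w_J$. Concatenate these words by decreasing $|J|$, and from left to right for equal lengths. We get a word $w$ of length $tL$. The word $w_G$ has length $t$, and the lengths of $w_{J^-}$ and $w_{J^+}$ are the numbers of the two signs in $w_J$. So $w$ determines all the $w_J$, and hence the sequence of first coordinates.

A change of sign in $w_J$ comes from consecutive points $\bp,\bq$ of the strip that split at $J$. Assign to it an empty pair in $R(\bp,\bq)$ by Lemma~\ref{le:split}. We claim that each empty pair is assigned at most three times. The pair determines $J$. If $\bp,\bq$ are in the same row, they are the pair itself. Otherwise $\bp$ is last in its row of the strip, $\bq$ is first in the next occupied row of the strip, and the pair lies within these two rows. This leaves at most two choices for $\bp,\bq$, which proves the claim.

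There are fewer than $m$ intervals $J$, so $w$ has at most $k=18t+m$ changes of sign. The number of such words is at most
\[
 2\sum_{i\le k}\binom{tL}{i}\le2L^k\Big(1+\frac1L\Big)^{tL}\le2e^tL^k.
\]
Finally, $2^{t+m}e^tL^{18t+m}\le(2L)^{18(t+m)}$.
\end{proof}

\step{II}

Next we choose the points. Let $r$ be a large integer, let $b$ be the power of $2$ with $r^{2n}\le b<2r^{2n}$, and put
\[
 m=b^r,\qquad L=r\log_2b,\qquad T=m^{n-1}.
\]
We take $r$ so large that $L\le r^2$. Then $2L\le b$ and $r^{n-2}L\le\sqrt b$.

For $x,y\in G$ let $\lambda(x,y)$ be the least $h\ge0$ such that $x$ and $y$ lie in one dyadic interval of length $b^h$. Thus $\lambda(x,y)\le h$ means that $x$ and $y$ have the same digits of weights $b^h,\ldots,b^{r-1}$ in base $b$. For $\bx,\by\in G^n$ let $\lambda(\bx,\by)$ be the vector with entries $\lambda(x_i,y_i)$. For $\bh\in\{0,\ldots,r\}^n$, an \emph{$\bh$-cell} is a product of dyadic intervals of lengths $b^{h_1},\ldots,b^{h_n}$. Put
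\[
 H=\Big\{\bh\in[r]^n:\sum_ih_i=r\Big\},\qquad\text{so that}\quad|H|=\binom{r-1}{n-1}.
\]
Let $\bp^1,\ldots,\bp^T\in G^n$, repetitions being allowed. A pair $(j,\bh)\in[T]\times H$ is \emph{active} if $\lambda(\bp^k,\bp^j)=\bh$ for some $k\in[T]$.

For a frame $(\bs,I)$ define the integer $\eta\ge1$ by $b^{\eta-1}<|I|\le b^\eta$. A \emph{mark} of this frame is a triple $(x,y,J)$, where $(x,y)\in G^2$ and $J\subseteq I$ is a dyadic interval of length $b^{\eta-1}$. There are at most $b$ choices for $J$. A mark will record the line along which a step is made and, approximately, where the step ends. The mark \emph{serves} a pair $(j,\bh)\in[T]\times H$ if, with $\bp=\bp^j$,
\begin{equation}\label{eq:serve}
\begin{gathered}
 \lambda(x,p_1)\le h_1,\qquad\lambda(y,p_2)\le h_2,\qquad h_n=\eta,\qquad p_n\in J,\\
 \lambda(s_i,p_i)=h_i\quad\text{for }3\le i\le n-1.
\end{gathered}
\end{equation}
For a set $X$ of marks of one frame, let $Z(X)$ be the number of pairs served by at least one mark of $X$. Call $X$ \emph{sparse of order $t$} if it consists of two marks above each point $(x,y)$ of a set $C\subseteq G^2$ that has $t$ elements and at most $6t$ empty pairs.

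\medskip
\textbf{Conditions RP} (\emph{Properties of random points}).
{\itshape
\begin{enumerate}[(i)]
 \item At least $T|H|/4$ pairs are active.
 \item Every cell with $m$ elements contains $\bp^j$ for at most $L$ indices $j$.
 \item In every frame, every sparse set $X$ of order $t$ satisfies $Z(X)\le44(t+m)$. This remains true if, for any $i\in[n]$, coordinates $i$ and $n$ of all the points are interchanged.
\end{enumerate}}

The main point is \emph{(iii)}, for which we need a tail estimate.

\begin{lemma}\label{le:tail}
Let $\bp^1,\ldots,\bp^T$ be independent and uniform in $G^n$. Fix a frame, a set $X$ of its marks, and $z\ge0$. The probability that $Z(X)\ge z$ and Condition \textbf{RP}(ii) holds is at most $e^{|X|}b^{-z/2}$.
\end{lemma}

\begin{proof}
Let $Y_{j,a}$ be the indicator that $X$ serves a pair $(j,\bh)$ with $h_1=a$. By \eqref{eq:serve}, the entries $h_3,\ldots,h_n$ of a served pair are determined by $\bp^j$ and the frame. Since the entries of $\bh$ add up to $r$, the value of $h_1$ then determines $h_2$. Consequently $Z(X)=\sum_{j,a}Y_{j,a}$.

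Reveal coordinates $2,\ldots,n$ of all the points. Then, for $j=1,\ldots,T$ in turn and $a=r-1,\ldots,0$, reveal at stage $(j,a)$ the digit of $p_1^j$ of weight $b^a$. The value of $Y_{j,a}$ is known after this stage. Let $\pi_{j,a}$ be its conditional expectation just before this stage, and put $\Lambda=\sum_{j,a}\pi_{j,a}$.

For a mark $\mu=(x,y,J)$ and $\bh\in H$ with $h_n=\eta$, let $S(\mu,\bh)$ be the $(h_1+1,h_2,\ldots,h_{n-1},h_n-1)$-cell containing $\{(x,y,\bs)\}\times J$. It has $m$ elements. For $\mu$ to serve $(j,\bh)$, where $h_1=a$, two things must happen. The point $\bp^j$ must lie in $S(\mu,\bh)$, which is decided before stage $(j,a)$. The digit revealed at that stage must also agree with the corresponding digit of $x$, which has conditional probability $1/b$. Hence
\[
 \pi_{j,a}\le\frac1b\,\big|\{(\mu,\bh)\in X\times H:\ h_1=a,\ h_n=\eta,\ \bp^j\in S(\mu,\bh)\}\big|.
\]
At most $r^{n-2}$ vectors in $H$ have $h_n=\eta$. So whenever \textbf{RP}\emph{(ii)} holds,
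\[
 \Lambda\le\frac{|X|\,r^{n-2}L}{b}\le\frac{|X|}{\sqrt b}.
\]

Put $\beta=\sqrt b$. The conditional expectation of $\beta^{Y_{j,a}}$ before stage $(j,a)$ is $1+(\beta-1)\pi_{j,a}\le e^{\beta\pi_{j,a}}$. Conditioning successively on all stages gives
\[
 \mathbb{E}\big(\beta^{Z(X)}e^{-\beta\Lambda}\big)\le1 .
\]
On the event in the lemma this random variable is at least $b^{z/2}e^{-|X|}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{le:random}
For all large $r$, independent uniform points $\bp^1,\ldots,\bp^T\in G^n$ satisfy Conditions \textbf{RP} with probability at least $1/4$.
\end{lemma}

\begin{proof}
For $\bh\in H$ and $\bp\in G^n$, exactly $\prod_i(b^{h_i}-b^{h_i-1})=m(1-1/b)^n$ points $\bq$ satisfy $\lambda(\bq,\bp)=\bh$. So each pair is active with probability
\[
 1-\Big(1-\frac{(1-1/b)^n}{T}\Big)^{T-1},
\]
which tends to $1-1/e>1/2$ as $r\to\infty$. A random variable with values in $[0,1]$ and mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. Thus \emph{(i)} holds with probability at least $1/3$.

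There are at most $(r+1)^nT$ cells with $m$ elements. Each of them receives $L$ or more indices with probability at most $\binom TLT^{-L}\le1/L!$. Since $T=2^{(n-1)L}$ and $r\le L$, the probability that \emph{(ii)} fails tends to $0$.

By Lemma~\ref{le:count}, a frame has at most $(2L)^{18(t+m)}b^{2t}\le b^{20(t+m)}$ sparse sets of order $t\ge1$. Each has $2t$ marks. The distribution of the points and Condition \emph{(ii)} are invariant under permutations of the coordinates. So by Lemma~\ref{le:tail}, and since $e^2\le b$, the probability that \emph{(ii)} holds and \emph{(iii)} fails is at most
\[
 n\,m^{n-2}\sum_{t\ge1}b^{20(t+m)}e^{2t}b^{-22(t+m)}
 \le n\,m^{n-2}\sum_{t\ge1}b^{-(t+m)}\le n\,m^{n-2}b^{-m}.
\]
This tends to $0$ as well.
\end{proof}

\step{III}

It remains to follow the staircases.

\begin{proposition}\label{pr:grid}
If $\bp^1,\ldots,\bp^T$ satisfy Conditions \textbf{RP}, then every linked set $\DD\subseteq G^n$ containing them satisfies
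\[
 |\DD|\ge T\Big(\frac{|H|}{176n}-1\Big).
\]
\end{proposition}

\begin{proof}
Let $(j,\bh)$ be active, write $\bp=\bp^j$, and choose $k$ with $\lambda(\bp^k,\bp)=\bh$. Take a staircase in $\DD$ from $\bp^k$ to $\bp$. By inserting points we may assume that no point of $\DD$ lies strictly between two consecutive points of it. Each coordinate moves monotonically towards that of $\bp$, so no entry of $\lambda(\,\cdot\,,\bp)$ ever goes up. This vector starts at $\bh$ and ends at $\mathbf{0}$. Let $\bu,\bv$ be the first step at which it changes, and assign this step to $(j,\bh)$.

By \textbf{RP}\emph{(i)}, one coordinate direction is shared by the steps of at least $T|H|/(4n)$ active pairs. After interchanging two coordinates, as \textbf{RP}\emph{(iii)} allows, we may assume that it is the $n$-th.

For each frame define a set $X(\bs,I)$ of marks as follows. Given $(x,y)\in C(\bs,I)$, let $z^-$ be the greatest $z\in I^-$, and $z^+$ the least $z\in I^+$, with $(x,y,\bs,z)\in\DD$. Include the two marks above $(x,y)$ whose intervals contain $z^-$ and $z^+$. They are distinct because $b^{\eta-1}\le|I|/2$. By Lemma~\ref{le:cross}\emph{(c)}, the set $X(\bs,I)$ is sparse of order $|C(\bs,I)|$.

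We claim that every active pair whose step $\bu,\bv$ is in direction $n$ is served by one of these marks. We have $\lambda(\bu,\bp)=\bh$ and $\lambda(v_n,p_n)<h_n$. Let $J$ be the dyadic interval of length $b^{h_n-1}$ containing $p_n$. Then $v_n\in J$ and $u_n\notin J$, while $u_n$ and $v_n$ both lie in the dyadic interval of length $b^{h_n}$ containing $p_n$. So the smallest dyadic interval $I$ containing $u_n$ and $v_n$ satisfies $J\subsetneq I$ and $|I|\le b^{h_n}$, that is, $\eta=h_n$. Put $\bs=(u_3,\ldots,u_{n-1})$. The numbers $u_n$ and $v_n$ lie in different halves of $I$, so $(u_1,u_2)\in C(\bs,I)$. No point of $\DD$ lies between $\bu$ and $\bv$, so $v_n$ is $z^-$ or $z^+$. Therefore $(u_1,u_2,J)\in X(\bs,I)$. This mark satisfies \eqref{eq:serve}, which proves the claim.

Now use \textbf{RP}\emph{(iii)}, Lemma~\ref{le:cross}\emph{(a)}, and the bound $m^{n-2}$ on the number of frames:
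\[
 \frac{T|H|}{4n}\le\sum_{(\bs,I)}Z\big(X(\bs,I)\big)\le44\sum_{(\bs,I)}\big(|C(\bs,I)|+m\big)\le44\big(|\DD|+T\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Fix $n\ge3$. There is a constant $c_n>0$ such that the following hold for all sufficiently large $N$.
\begin{enumerate}[(a)]
 \item Every set $P\subseteq\II^n$ of $N$ points satisfies $s(P)\le N\lceil\log_2(N+1)\rceil^{n-1}$.
 \item If $P$ consists of $N$ independent uniform points of $\II^n$, then\footnote{The function $s(P)$ is measurable, since by Proposition~\ref{pr:char} its level sets are semialgebraic.}
 \[
  s_n(N)\ge\mathbb{E}\,s(P)\ge c_nN\Big(\frac{\log N}{\log\log N}\Big)^{n-1}.
 \]
 \item If $n=3$, then $s_3(N)\ge c_3N\log^2N$.
\end{enumerate}
In particular, $s_n(N)=N(\log N)^{n-1-o(1)}$ and $s_3(N)=\Theta(N\log^2N)$. The same bounds hold for the least size of a linked superset.
\end{theorem}

\begin{proof}
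Part \emph{(a)} follows from Propositions~\ref{pr:upper} and~\ref{pr:char}\emph{(a)}. Part \emph{(c)} follows from Proposition~\ref{pr:three}, because $s_3$ is increasing.

For \emph{(b)}, let $\nu=(4n)^{-n}$ be the volume of $K$. Choose the largest $r$ for which the number $T$ of Step II satisfies $2T\le\nu N$. Since $\log T$ is of order $r\log r$, this $r$ is of order $\log N/\log\log N$. Cut $K$ into
\[
 k=\Big\lfloor\frac{\nu N}{2T}\Big\rfloor\ge\frac{\nu N}{4T}
\]
disjoint congruent half-open boxes. Call such a box \emph{good} if it receives at least $T$ of the random points and the images of the first $T$ of them under its map $\varphi$ satisfy Conditions \textbf{RP}.

The number of points in a box is binomial with mean at least $2T$. By Chebyshev's inequality it is at least $T$ with probability at least $1/2$. Given which points fall in the box, their images are independent and uniform in $G^n$. By Lemma~\ref{le:random}, each box is therefore good with probability at least $1/8$. By \eqref{eq:grid} and Proposition~\ref{pr:grid}, an extension domain containing $P$ has at least $T(|H|/(176n)-1)$ points in each good box. Hence
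\[
 \mathbb{E}\,s(P)\ge\frac{\nu N}{32}\bigg(\frac1{176n}\binom{r-1}{n-1}-1\bigg),
\]
which proves \emph{(b)}.

Finally, the set in Proposition~\ref{pr:upper} is linked, and the intersection of any linked superset of $P$ with $\II^n$ is an extension domain containing $P$. This gives the last assertion.
\end{proof}

For $n\ge4$ the bounds in Theorem~\ref{th:main} differ by a factor of order $(\log\log N)^{n-1}$, and we do not determine the exact order of $s_n(N)$ in these dimensions.

\begin{thebibliography}{99}

\bibitem{AlNeSc} C. Alsina, R. B. Nelsen, and B. Schweizer, \emph{On the characterization of a class of binary operations on distribution functions}, Statist. Probab. Lett. \textbf{17} (1993), 85--89.

\bibitem{ArMeDe} J. J. Arias-Garc\'ia, R. Mesiar, and B. De Baets, \emph{A hitchhiker's guide to quasi-copulas}, Fuzzy Sets and Systems \textbf{393} (2020), 1--28.

\bibitem{BeBhGrRaWoYa} P. Berman, A. Bhattacharyya, E. Grigorescu, S. Raskhodnikova, D. P. Woodruff, and G. Yaroslavtsev, \emph{Steiner transitive-closure spanners of $d$-dimensional posets}, arXiv:1011.6100.

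\bibitem{BlChKa} A. Blum, S. Chawla, and A. Kalai, \emph{Static optimality and dynamic search-optimality in lists and trees}, Algorithmica \textbf{36} (2003), 249--260.

\bibitem{Chaz1} B. Chazelle, \emph{Lower bounds for orthogonal range searching: II. The arithmetic model}, J. ACM \textbf{37} (1990), 439--463.

\bibitem{Chaz2} B. Chazelle, \emph{Lower bounds for off-line range searching}, Discrete Comput. Geom. \textbf{17} (1997), 53--65.

\bibitem{DeHaIaKaPa} E. D. Demaine, D. Harmon, J. Iacono, D. Kane, and M. P\u{a}tra\c{s}cu, \emph{The geometry of binary search trees}, Proc. 20th ACM--SIAM Symposium on Discrete Algorithms, 2009, 496--505.

\bibitem{GeQuRoSe} C. Genest, J. J. Quesada-Molina, J. A. Rodr\'iguez-Lallena, and C. Sempi, \emph{A characterization of quasi-copulas}, J. Multivariate Anal. \textbf{69} (1999), 193--205.

\bibitem{GrGuVi} R. Grossi, A. Gupta, and J. S. Vitter, \emph{High-order entropy-compressed text indexes}, Proc. 14th ACM--SIAM Symposium on Discrete Algorithms, 2003, 841--850.

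\bibitem{GuKlKnSm} J. Gudmundsson, O. Klein, C. Knauer, and M. Smid, \emph{Small Manhattan networks and algorithmic applications for the Earth Mover's Distance}, Proc. 23rd European Workshop on Computational Geometry, 2007.

\bibitem{KoKoMoOm} D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, B. Moj\v{s}kerc, and M. Omladi\v{c}, \emph{Extending multivariate sub-quasi-copulas}, arXiv:2309.15824.

\bibitem{LuPa} T. Lux and A. Papapantoleon, \emph{Improved Fr\'echet--Hoeffding bounds on $d$-copulas and applications in model-free finance}, Ann. Appl. Probab. \textbf{27} (2017), 3633--3671.

\bibitem{McSh} E. J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc. \textbf{40} (1934), 837--842.

\bibitem{QuSe} J. J. Quesada-Molina and C. Sempi, \emph{Discrete quasi-copulas}, Insurance Math. Econom. \textbf{37} (2005), 27--41.

\bibitem{Sobo} I. M. Sobol', \emph{On the distribution of points in a cube and the approximate evaluation of integrals}, USSR Comput. Math. Math. Phys. \textbf{7} (1967), no.~4, 86--112.

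\bibitem{Tank} P. Tankov, \emph{Improved Fr\'echet bounds and model-free pricing of multi-asset options}, J. Appl. Probab. \textbf{48} (2011), 389--403.

\bibitem{Wilb} R. Wilber, \emph{Lower bounds for accessing binary search trees with rotations}, SIAM J. Comput. \textbf{18} (1989), 56--67.

\end{thebibliography}

\end{document}
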